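\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}
\title{Almost-Exact Blind Recognition of Reliability-Designed Polar Codes in Polynomial Time at Every Fixed SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Position-wise tests cannot find the frozen set of a long polar code from polynomially many codewords when the rate exceeds the capacity of the interceptor's channel. We show that almost all of this set can be recovered nonetheless. Consider a fixed-rate or capacity-approaching polar code of length $N$ whose information positions are chosen by reliability. The design is fixed but unknown. It may be the exact construction for any nondegenerate binary symmetric-output channel, or the Gaussian approximation (GA) at any design SNR. Over every known symmetric interception channel of positive capacity, polynomially many codewords and polynomial time suffice to label all but $o(N)$ positions correctly and to estimate the design consistently. The recognizer uses only parity checks of weight $O(\log N)$, which turn out to determine the design. We also give an explicit quantity $M^*$ that governs the number of codewords, at lengths that stay away from a doubling of the dual distance. For GA codes and for capacity-approaching codes, $N^{\epsilon}M^*$ codewords suffice. Below a constant SNR, $N^{-\epsilon}M^*$ codewords cannot even be distinguished from uncoded transmission. At these lengths a single codeword can be enough, even in some cases where the rate exceeds capacity. For fixed-rate codes at low SNR, polynomially many codewords must leave $N^{1-o(1)}$ wrong labels in the worst case. All results are asymptotic in $N$.
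\end{abstract}

\section{Introduction}

An interceptor who knows the length of a polar code~\cite{Arikan} must still learn which source positions carry information. It usually listens through a worse channel than the one for which the code was built. The central question of blind recognition is therefore how many noisy codewords are needed at low SNR, where decoding would fail even if the code were known.

Earlier work falls into three groups. Hard-decision methods test the parity checks attached to individual positions and combine the outcomes through recursion or partial orders~\cite{Liu,Yi,Xu}. Soft-decision methods use log-likelihood ratios (LLRs), either in check statistics~\cite{Wang} or inside a successive cancellation (SC) list decoder~\cite{TuList}. The third group treats general linear codes~\cite{Valembois,Cluzeau,Moosavi,Singh}. There it is well understood that low-weight dual words can be detected in strong noise, which makes low-density parity-check codes easy to recognize. In a polar code, however, only $N^{o(1)}$ of the $N$ positions have a check of weight $O(\log N)$. A typical check has weight $N^{1/2+o(1)}$.

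Our starting point is the analysis of Tu, Yang, Feng, and Niu~\cite{TuHT}, refined by the same authors in~\cite{TuCrit}. They regard each position as a binary hypothesis test on its synthetic channel, assume that all earlier source bits are known, and bound the error probability. At a fixed noisy channel $W$, the test at the first position needs $e^{\Theta(N)}$ codewords. Tolerating a few wrong labels does not repair this. A fraction $1-I(W)-o(1)$ of the synthetic channels have superpolynomially small capacity~\cite{HMTU}. If the rate exceeds the capacity $I(W)$, these include a constant fraction of the information positions.

We avoid testing those positions. The frozen set of a polar code is produced by a reliability rule, and the same rule decides which of the few light checks are present. We show that the light checks can be measured at any SNR, and that they determine the rule even when the design channel ranges over an infinite-dimensional class. The other positions are then computed from the rule. The model thus differs from that of~\cite{TuHT} in two ways: the pattern is assumed to come from some reliability design, and $o(N)$ wrong labels are allowed. To our knowledge, no polynomial guarantee of this kind was available above capacity.

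We prove the following results, for the codes and channels specified in Section~II.
\begin{enumerate}
\item At every fixed SNR, polynomially many codewords suffice to recover the design, the rate, and all but $o(N)$ labels. The running time is almost linear in the size of the data (Theorem~\ref{thm:poly}).

\item Let $\chi$ and $\omega$ be the mean squared soft bits of the design and interception channels, let $e^{-T}$ be the Bhattacharyya threshold of the code, and let $w$ be its dual distance. Put
\[
M^*=\frac1T\Bigl(\frac{\chi}{\omega}\Bigr)^{w}.
\]
At \emph{regular} lengths, which stay away from a doubling of $w$, $N^\epsilon M^*$ codewords suffice for GA codes and for capacity-approaching codes (Theorem~\ref{thm:sharp}). This bound can be as small as one codeword while the rate exceeds capacity (Corollary~\ref{cor:one}).

\item At regular lengths and below a constant SNR, $N^{-\epsilon}M^*$ codewords are indistinguishable from uncoded transmission (Theorem~\ref{thm:lower}). For the codes of item~2, detection and recognition therefore have the same sample exponent in this range. For fixed-rate codes at low SNR, the $o(N)$ in item~1 cannot be replaced by $N^{1-c}$ (Proposition~\ref{prop:errors}).
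\end{enumerate}
We use the monomial formalism and the counting of minimum-weight words of Bardet \emph{et al.}~\cite{Bardet}, and the link between reliability and Hamming weight from~\cite{AT,HMTU}. The lower bound also uses the erasure threshold of Reed--Muller codes~\cite{Kudekar} and an inequality of Samorodnitsky~\cite{Sam}.

Section~II fixes the model. Section~III shows what the light checks reveal. Section~IV proves the upper and lower bounds on the number of codewords, and Section~V states what remains open.

\section{Preliminaries}

\subsection{System Model}

We write $\log$ for the binary logarithm and set $N=2^n$. Source positions are strings $j\in\{0,1\}^n$, most significant bit first. The number of ones in a string is $|j|$. Code coordinates are points $v\in\F^n$. As in~\cite{Bardet}, the code $\cC$ with information set $\cI$ and zero frozen bits consists of the functions
\begin{equation}\label{eq:code}
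c(v)=\sum_{j\in\cI}u_j\prod_{i:\,j_i=0}v_i ,\qquad u_j\in\F .
\end{equation}

For a binary-input memoryless symmetric (BMS) channel $V$ with LLR $\Lambda$, let $\theta=\tanh(\Lambda/2)$ be the soft bit, and define
\[
\chi(V)=\E\,\theta^2,\qquad Z(V)=\E\sqrt{1-\theta^2}.
\]
Here $Z(V)$ is the Bhattacharyya parameter. By symmetry, the mean of $\theta$ given input $c$ is $(-1)^c\chi(V)$. We identify $V$ with the law of $\theta^2$ on $[0,1]$. See~\cite{RU} for these standard facts.

The interceptor observes $M\ge1$ independent uniform codewords through a fixed BMS channel $W$ with $\omega=\chi(W)>0$. An example is BPSK in Gaussian noise at any positive SNR. As in~\cite{TuHT}, it knows $N$, the frame boundaries, and $W$.

\subsection{Reliability Designs}

A \emph{design} $\cD$ attaches a BMS channel $V_a$ to every finite binary string $a$. There are two types.
\begin{itemize}
\item In the \emph{exact design} of a BMS channel $V$, we have $V_\emptyset=V$, $V_{a0}=V_a^-$, and $V_{a1}=V_a^+$, where $V^\pm$ are the polar transforms~\cite{Arikan}.
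\item In a \emph{GA design}~\cite{Trifonov}, $V_a$ is the Gaussian channel with $\Lambda\sim\mathcal N(\mu_a,2\mu_a)$. If $\psi(\mu)$ denotes the value of $\chi$ for mean $\mu$, then $\mu_{a1}=2\mu_a$ and $\psi(\mu_{a0})=\psi(\mu_a)^2$. We use the true function $\psi$, without curve fitting.
\end{itemize}
Put
\[
\chi_a=\chi(V_a),\qquad \lambda_a=-\log\chi_a,\qquad t_a=-\ln Z(V_a),
\]
and abbreviate $\chi=\chi_\emptyset$ and $\lambda=\lambda_\emptyset$. The transmitter's design is fixed, unknown, and nondegenerate, that is, $0<\chi<1$. Implied constants may depend on it.

Exact designs carry the weak topology on laws of $\theta^2$. GA designs are parametrized by $\chi\in[0,1]$. The disjoint union of these two spaces is compact, and each $\chi_a$ is a continuous function on it.

\begin{lemma}\label{lem:basic}
Every design satisfies $\chi_{a0}=\chi_a^2$, $t_{a1}=2t_a$, and
\begin{gather}
\max\{\chi_a,\,2\chi_a-2\chi_a^2\}\le\chi_{a1}\le2\chi_a-\chi_a^2,\label{eq:plus}\\
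1-e^{-t_a}\le\chi_a\le1-e^{-2t_a},\label{eq:chit}\\
t_a-\ln2\le t_{a0}\le t_a,\label{eq:minus}\\
\tfrac14\chi_at_a\le t_{a0}\le4\chi_at_a.\label{eq:mult}
\end{gather}
Moreover, changing a $1$ of $a$ to a $0$ does not increase $t_a$.
\end{lemma}

\begin{proof}
The two equalities are standard. In both types of design, $V_{a1}=V_a^+$. For a channel $V$, let $\gamma_i=\E\theta^{2i}$, with $\gamma_0=1$. Adding two independent LLRs gives
\begin{equation}\label{eq:moments}
1-\chi(V^+)=\E\frac{(1-\theta_1^2)(1-\theta_2^2)}{1-\theta_1^2\theta_2^2}
=\sum_{i\ge0}(\gamma_i-\gamma_{i+1})^2,
\end{equation}
where $0/0=0$. Each difference lies in $[0,1-\gamma_1]$, and those with $i\ge1$ sum to at most $\gamma_1$. This gives~\eqref{eq:plus}. Inequality~\eqref{eq:chit} restates $1-\chi(V)\le Z(V)\le\sqrt{1-\chi(V)}$.

For exact designs, \eqref{eq:minus} is $Z(V)\le Z(V^-)\le2Z(V)$~\cite{Arikan}. For a Gaussian channel, $Z=e^{-\mu/4}$ and $(1-\psi(\mu))/Z=\E\operatorname{sech}(X\sqrt{\mu/2})$, with $X$ standard normal. This ratio decreases in $\mu$. Since $\mu_{a0}\le\mu_a$, we get $1\le Z(V_{a0})/Z(V_a)\le(1-\chi_a^2)/(1-\chi_a)\le2$.

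The lower bound in~\eqref{eq:mult} follows from~\eqref{eq:minus} if $t_a\ge1$. Otherwise it follows from $t_{a0}\ge\chi_a^2/2$ and $\chi_a\ge(1-e^{-1})t_a$. The upper bound follows from~\eqref{eq:minus} if $\chi_a\ge1/2$. Otherwise $t_{a0}\le-\ln(1-\chi_a^2)\le2\chi_a^2\le4\chi_at_a$. Finally, $V_{a0}$ is degraded with respect to $V_{a1}$, and both updates preserve degradation in either type of design.
\end{proof}

In particular, $\chi_a$ is within a factor $2$ of $\min\{1,t_a\}$.

\subsection{Polar Codes and the Recognition Criterion}

A \emph{polar code of design $\cD$ and level $T=T_N$} is a code whose information set satisfies
\begin{equation}\label{eq:level}
\{j:t_j\ge4T\}\subseteq\cI\subseteq\{j:t_j\ge T\},\qquad 1\le T\le2^{\,n/2+B\sqrt n},
\end{equation}
where $B\ge0$ is a constant. The factor $4$ absorbs ties. It also allows ranking by the error probability $P_e$, because $Z^2/4\le P_e\le Z/2$. Throughout the paper, $\cC$ is such a code and
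\[
y=n-\log T .
\]
Thus $0.4n\le y\le n$ for large $n$.

A procedure \emph{recognizes} the code if it outputs $\hat\cI$ and $\hat\cD$ such that, in probability as $N\to\infty$,
\[
|\hat\cI\,\triangle\,\cI|/N\to0\qquad\text{and}\qquad\hat\cD\to\cD .
\]
It is not told $\cD$, the type of $\cD$, the level, or the rate. Running times count real operations. An evaluation of an elementary function, of $\psi$, or of $\psi^{-1}$ counts as one operation.

Along a uniformly random infinite string, $\chi_a$ is a bounded supermartingale by~\eqref{eq:plus}. It is squared infinitely often, so its limit is $0$ or $1$. Let $R_\cD$ be the probability that the limit is $1$. For an exact design, $R_\cD=I(V)$~\cite{Arikan}. The next lemma, a stable form of the analysis in~\cite{AT,HMTU}, reduces recognition to estimating $\cD$ and $y$.

\begin{lemma}\label{lem:stable}
For every string $a$ and a uniform string $b$ of any given length,
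\begin{equation}\label{eq:growth}
\Pr\{t_{ab}<2^{|b|-1}t_a\}\le2e^{-t_a/8}.
\end{equation}
Next, let $\hat\cD\to\cD$ and $q\to\infty$ with $q\le n$. Suppose that $\hat y=y+o(\sqrt n)$, or that $\liminf\min\{y,\hat y\}/n>1/2$. Then
\begin{equation}\label{eq:output}
\hat\cI=\{j:\ \hat\chi_{j_1\cdots j_q}\ge1/2,\ \ |j|\ge n-\hat y\}
\end{equation}
differs from $\cI$ in $o(N)$ positions.
\end{lemma}

\begin{proof}
Extend $b$ to an infinite uniform string. Let $X_r$ count its zeros that are preceded by exactly $r$ ones, and let $X=\sum_{r\ge0}2^{-r}X_r$. By~\eqref{eq:minus}, $2^{-|b|}t_{ab}\ge t_a-X\ln2$. Convexity gives $\E2^{X/4}\le\E2^{X_0/2}<2$, and Markov's inequality gives~\eqref{eq:growth}.

Now let $j$ be uniform and let $\delta>0$ be small. Choose a constant $m$ such that $a=j_1\cdots j_m$ has $\chi_a<\delta$ or $\chi_a>1-\delta$ with probability at least $1-\delta$. For large $n$, $\hat\chi_a$ satisfies the same strict inequality.

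If $\chi_a<\delta$, the supermartingale property gives $\chi_j<1/2$ and $\hat\chi_{j_1\cdots j_q}<1/2$, except with probability $4\delta$. Then $t_j<\ln2$, so $j$ belongs to neither set.

If $\chi_a>1-\delta$, then $t_a$ and $\hat t_a$ exceed $\frac12\ln(1/\delta)$. Apply~\eqref{eq:growth} to both designs, and note that $t_j\le2^{|j|}t_\emptyset$. Except with probability $4\delta^{1/16}$, we get $\hat\chi_{j_1\cdots j_q}\ge1/2$ and $\log t_j=|j|+O_\delta(1)$. The sets can then disagree at $j$ only if $|j|$ is within $O_\delta(1)$ of the interval between $n-y$ and $n-\hat y$. Under either hypothesis this has probability $o(1)$. Let $\delta\to0$.
\end{proof}

Applying~\eqref{eq:growth} to a long string of ones shows that $R_\cD>0$. Taking $\hat\cD=\cD$ and a slowly growing $q$ shows that the fraction of positions with $\log t_j\ge(n+u\sqrt n)/2$ tends to $R_\cD(1-\Phi(u))$, where $\Phi$ is the normal distribution function. Hence~\eqref{eq:level} covers the two usual constructions.
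\begin{itemize}
\item A \emph{fixed-rate code} uses the $K$ largest values $t_j$, where $K/N\to R\in(0,R_\cD)$. It has $\log T=n/2+O(\sqrt n)$.
\item A \emph{capacity-approaching code} has $T\le N^\beta$ for some $\beta<1/2$. Its rate tends to $R_\cD$.
\end{itemize}

Let $w=2^k$ be the power of two with $y<w\lambda\le2y$, so that $w=\Theta(n)$. Define
\begin{equation}\label{eq:Mstar}
\Delta=w\lambda-y,\qquad
M^*=\frac1T\Bigl(\frac\chi\omega\Bigr)^w=\omega^{-w}2^{-n-\Delta},\qquad
\kappa=\frac{\log\omega}{\log\chi}.
\end{equation}
A length is \emph{$\epsilon$-regular} if $(1+\epsilon)y\le w\lambda\le(2-\epsilon)y$. This only asks that $\log(y/\lambda)$ stay away from the integers. At large regular lengths, $w$ is the dual distance of $\cC$, as the proof of Theorem~\ref{thm:lower} shows.

\section{Parity-Check Analysis of Blind Recognition}

\subsection{Measuring the Reach of a Prefix}

Fix a string $a$ of length $m$ with $z$ zeros, and consider the positions
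\[
j(a,i)=a\,1^{i-1}\,0\,1^{n-m-i},\qquad1\le i\le n-m .
\]
We measure how far the last zero can move to the right before the position stops being frozen. The answer is close to
\[
D_a=2\lambda_a-y,
\]
which we call the \emph{reach} of $a$.

Let $\partial_ac$ be the sum of $c$ over the $z$ variables $v_i$ with $a_i=0$. It is a function of the other $n-z$ variables. For each value $v$ of these, let $\xi_v$ be the product of the $2^z$ received soft bits in that sum. Put $\alpha=\omega^{2^z}$. Given the codewords, the $\xi_v$ are independent, with mean $(-1)^{\partial_ac(v)}\alpha$ and second moment $\alpha$.

For $1\le e\le n-m$, split the points $v$ of each codeword into blocks of size $2^e$ in which only $v_{m+1},\dots,v_{m+e}$ vary. Define
\[
\Gamma_{a,e}=M\,2^{n-z+e}\alpha^2,\qquad
Y_{a,e}=\frac1{\Gamma_{a,e}}\sum_{\text{blocks}}\ \sum_{v\ne v'}\xi_v\xi_{v'} .
\]
The outer sum covers all $M$ codewords, and the inner sum covers ordered pairs in one block. Call $e$ \emph{observable} if $\Gamma_{a,e}\ge2^{\sqrt n}$. Let $\hat e(a)$ be the largest observable $e$ with $Y_{a,e}\ge1/3$, or $0$ if there is none.

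Set $\eta=\lceil n^{1/3}\rceil$. Each inner sum equals $(\sum\xi_v)^2-\sum\xi_v^2$. Hence all $\hat e(a)$ with $m\le\eta$ can be computed in $MN^{1+o(1)}$ operations.

\begin{theorem}\label{thm:reach}
There is a constant $C$ such that, for any $M\ge1$, the following hold with probability $1-o(1)$ simultaneously for all strings $a$ of length at most $\eta$:
\begin{enumerate}
\item[(i)] $\hat e(a)\ge e$ for every observable $e\le D_a-C\eta$;
\item[(ii)] if $\lambda_a\le y-C\eta$, then $\hat e(a)\le\max\{D_a,0\}+C\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:chit} and~\eqref{eq:mult}, $t_{j(a,i)}$ is within a constant factor of $2^{n-m}t_a\min\{1,2^it_a\}$. Also $\log t_a=-\lambda_a+O(\eta)$, by~\eqref{eq:chit} and $t_a\le2^mt_\emptyset$. Therefore
\begin{equation}\label{eq:reach}
\log\bigl(t_{j(a,i)}/T\bigr)=\min\{y-\lambda_a,\ i-D_a\}+O(\eta).
\end{equation}

Condition on the codewords. Let $L=2^e$, and let $J$ be the number of blocks, so that $\Gamma_{a,e}=JL^2\alpha^2$. Let $\sigma$ be the average of $(-1)^{\partial_ac}$ over a block. The conditional mean of $Y_{a,e}$ is the average of $\sigma^2-1/L$ over all blocks. Center the $\xi_v$ and expand. The linear and quadratic parts of one inner sum are uncorrelated, with variances at most $4L^3\alpha^3$ and $2L^2\alpha^2$. For observable $e$, the conditional variance of $Y_{a,e}$ is thus at most
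\[
\frac4{JL\alpha}+\frac2{\Gamma_{a,e}}\le\frac6{\sqrt{\Gamma_{a,e}}}\le6\cdot2^{-\sqrt n/2}.
\]
There are at most $n2^{\eta+1}$ pairs $(a,e)$. By Chebyshev's inequality, with probability $1-o(1)$ all observable statistics are within $1/8$ of their conditional means.

Suppose that $e\le D_a-C\eta$, with $C$ large. By~\eqref{eq:reach}, $t_{j(a,i)}<T$ for all $i\le e$. By Lemma~\ref{lem:basic}, every position whose zeros include those of such a $j(a,i)$ is frozen. So by~\eqref{eq:code}, $\partial_ac$ does not depend on $v_{m+1},\dots,v_{m+e}$. Then $\sigma^2=1$ in every block, and $Y_{a,e}\ge1/2-1/8>1/3$. This proves~(i).

Suppose instead that $\lambda_a\le y-C\eta$ and $e>\max\{D_a,0\}+C\eta$. By~\eqref{eq:reach}, $j(a,i)\in\cI$ for at least $2\eta$ values $i\le e$. The bit $u_{j(a,i)}$ is the coefficient of $v_{m+i}$ in $\partial_ac$. Hence $\partial_ac(v)+\partial_ac(v')$ is uniform whenever $v$ and $v'$ differ in one of these variables. It follows that $\E\sigma^2\le2^{-2\eta}$. By Markov's inequality and a union bound, with probability $1-o(1)$ the conditional mean is at most $1/8$ for all such pairs. For the observable ones, $Y_{a,e}\le1/4$. This proves~(ii).
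\end{proof}

\subsection{A Fingerprint That Determines the Design}

Inserting a single one into a string of zeros changes the reach by an amount that depends on the design. For $l\ge0$, define
\[
g_l=\chi_{0^l1}/\chi_{0^l}\in[1,2],\qquad f_l=2^{-l}\log g_l\in[0,2^{-l}] .
\]
Then, for $z\ge l$,
\begin{equation}\label{eq:insert}
\lambda_{0^z}=2^z\lambda,\qquad\lambda_{0^l10^{z-l}}=2^z(\lambda-f_l).
\end{equation}
We set $g_l=2$ when $\chi=0$. By~\eqref{eq:plus}, $f_l$ is then continuous on the whole design space.

\begin{theorem}\label{thm:finger}
Let $\cD$ be a nondegenerate design and $\cD'$ any design. If $f_l(\cD')=f_l(\cD)$ for all large $l$, then $\cD'=\cD$.
\end{theorem}

\begin{proof}
Write $L=2^l$ and $u=\chi^L$. By~\eqref{eq:plus}, $u\le2-g_l\le2u$. So $(2-g_l)^{1/L}\to\chi$, and the two designs have the same $\chi$. This settles the case of two GA designs.

Let both designs be exact, with root moments $\gamma_i$ and $\gamma_i'$. The minus transform multiplies independent soft bits, so $V_{0^l}$ has moments $\gamma_i^L$. Put $\Sigma_i=\sum_{r\ge i}(\gamma_r^L-\gamma_{r+1}^L)^2$. Then
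\begin{equation}\label{eq:tail}
(\gamma_i^L-\gamma_{i+1}^L)^2\le\Sigma_i\le(\gamma_i^L-\gamma_{i+1}^L)^2+\gamma_{i+1}^{2L}.
\end{equation}
By~\eqref{eq:moments}, $\Sigma_0=\Sigma_0'$ for large $l$. Suppose that the moments agree up to index $i\ge1$ and that, say, $\gamma_{i+1}>\gamma'_{i+1}$. Then $\Sigma_i=\Sigma_i'$ for large $l$. If $\gamma_{i+1}=\gamma_i$, then $\theta^2\in\{0,1\}$ almost surely, and $\Sigma_i=0<\Sigma_i'$. If $\gamma_{i+1}<\gamma_i$, then~\eqref{eq:tail} gives
\[
\Sigma_i'-\Sigma_i\ge2\gamma_i^L\bigl(\gamma_{i+1}^L-(\gamma'_{i+1})^L\bigr)-2\gamma_{i+1}^{2L}>0
\]
for large $l$. Both cases are contradictions. So all moments agree, and they determine a law on $[0,1]$.

It remains to exclude one design of each type. The function $\psi$ is smooth on $[0,\infty)$, and Gaussian integration by parts gives $\psi'=\frac12\E[(1-\theta^2)(1-\theta)]>0$. Expanding $\E\tanh(\Lambda/2)$ gives $\psi(\mu)=\mu/2-\mu^2/4+5\mu^3/24+O(\mu^4)$. A GA design therefore has $g_l=\Psi(u)$, where
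\begin{equation}\label{eq:Psi}
\Psi(u)=\psi\bigl(2\psi^{-1}(u)\bigr)/u=2-2u+6u^2+O(u^3)
\end{equation}
is smooth on $[0,1)$. An exact design has $g_l=2-u-\Sigma_1/u$. For it, $g_l-2+2u$ equals $u$ if $\gamma_2=\gamma_1$, and is asymptotic to $2\gamma_2^L$ otherwise, by~\eqref{eq:tail}. Neither is asymptotic to $6\gamma_1^{2L}$.
\end{proof}

From now on, $s=\lfloor\frac14\log n\rfloor$ and $q=\lfloor\log\log n\rfloor$.

\begin{proposition}\label{prop:fit}
Let $l_0=O(1)$. Given numbers $\hat f_l=f_l(\cD)+O(\eta/n)$, uniformly for $l_0\le l\le s$, one can compute in $N^{o(1)}$ operations a design $\hat\cD\to\cD$ and its values $\hat\chi_a$ for all $a$ of length $q$. If $\cD$ is a GA design, then also $\hat\lambda=\lambda+O(\eta/n)$.
\end{proposition}

\begin{proof}
Form a list of candidates. It contains the GA designs with $\chi\in\{1/n,\dots,1-1/n\}$, and the at most $4^q$ exact designs in which $\theta^2$ is uniform on a multiset of $q$ multiples of $1/q$. Let $\hat\cD$ minimize $\max_{l_0\le l\le s}|f_l(\hat\cD)-\hat f_l|$ over the list. For an exact candidate, $V_{0^l}$ has at most $(2^l+1)^q$ atoms, and each channel at depth $q$ has at most $(2q)^{2^q}$ atoms. So the cost is $N^{o(1)}$.

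The lists contain designs converging to $\cD$. Since $f_l$ is continuous and at most $2^{-l}$, the minimum tends to zero. Every limit point of $\hat\cD$ thus has the same $f_l$ as $\cD$ for all large $l$. Compactness and Theorem~\ref{thm:finger} give $\hat\cD\to\cD$.

If $\cD$ is a GA design, then so is $\hat\cD$ for large $n$. The functions $f_l=2^{-l}\log\Psi(\chi^{2^l})$ are Lipschitz near the true $\chi$, uniformly in $l$. Hence the minimum is $O(\eta/n)$. By~\eqref{eq:Psi}, for one sufficiently large fixed $l$ the derivative of $f_l$ at the true $\chi$ is nonzero. Therefore $\hat\chi-\chi=O(\eta/n)$.
\end{proof}

\section{Performance Analysis of Blind Recognition}

\subsection{Upper Bounds on the Number of Codewords}

\begin{theorem}\label{thm:poly}
There is a procedure with running time $MN^{1+o(1)}$ that recognizes every polar code of the form~\eqref{eq:level}, for every fixed nondegenerate design and every fixed known BMS channel with $\omega>0$, provided that $M\ge\omega^{-4w}$. In particular, $M=\lceil N^{8\kappa}\rceil$ codewords suffice.
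\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:reach}. For strings with at most $k+1$ zeros, every $e$ is observable. Also, $D_a\le0.3n$ implies $\lambda_a\le y-0.05n$. For such strings of length at most $\eta$, we therefore have
\begin{equation}\label{eq:clip}
\min\{\hat e(a),0.3n\}=\min\bigl\{\max\{D_a,0\},0.3n\bigr\}+O(\eta).
\end{equation}

The procedure first finds the least $z_0$ with $\hat e(0^{z_0})\ge n/4$. Since $D_{0^k}>y$, we have $z_0\le k$. By~\eqref{eq:clip}, $2^{z_0+1}\lambda-y\ge n/5$. Hence $2^{z_0}=\Theta(n)$. Let $l_0\ge0$ be the least integer with $2^{z_0+1-l_0}\le n/20$, so that $l_0=O(1)$.

Let $z\in\{z_0,z_0+1\}$. Let $(b,f)$ be either $(0^s,0)$ or $(0^l10^{s-l},f_l)$ with $l_0\le l\le s$. We show how to estimate
\[
F(z,f)=2^{z+1}(\lambda-f)-y\ \ge\ 0.15n .
\]
This number may be too large to read from~\eqref{eq:clip}, so we lower the reach by a known amount. Put $a_r=b\,1^r0^{z-s}$. We claim that
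\begin{equation}\label{eq:burn}
D_{a_r}=F(z,f)-r2^{z+1-s}+o(1)\qquad\text{whenever }r2^{z+1-s}\le F(z,f).
\end{equation}
Indeed, $\lambda_b=2^s(\lambda-f)$ by~\eqref{eq:insert}. In the stated range, $r=O(n^{1/4})$ and $\lambda_b-r\ge2^{s-z-1}y=\Omega(n^{1/4})$. Iterating~\eqref{eq:plus} gives
\[
2^r\chi_b(1-2^r\chi_b)\le\chi_{b1^r}\le2^r\chi_b .
\]
So $\lambda_{b1^r}$ differs from $\lambda_b-r$ by at most $2^{-\Omega(n^{1/4})}$. Multiplying by $2^{z+1-s}$ proves~\eqref{eq:burn}. These strings have length at most $\eta$ for large $n$.

The procedure takes the first $r$ with $\hat e(a_r)<n/10$. The steps in~\eqref{eq:burn} have size $O(n^{3/4})$. So by~\eqref{eq:clip}, this $r$ lies in the stated range and has $D_{a_r}=n/10+o(n)$. Consequently,
\[
\hat e(a_r)+r2^{z+1-s}=F(z,f)+O(\eta).
\]
Now use the identities
\[
y=F(z_0+1,0)-2F(z_0,0),\qquad f_l=2^{-z_0-1}\bigl(F(z_0,0)-F(z_0,f_l)\bigr).
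\]
They yield $\hat y=y+O(\eta)$ and $\hat f_l=f_l+O(\eta/n)$. Compute $\hat\cD$ by Proposition~\ref{prop:fit} and output~\eqref{eq:output}. Since $\eta=o(\sqrt n)$, Lemma~\ref{lem:stable} applies. The last assertion follows from $w\lambda\le2n$.
\end{proof}

At regular lengths, the checks of minimum weight can be enough, and far fewer codewords are needed.

\begin{theorem}\label{thm:sharp}
Fix $\epsilon>0$. Suppose that the design is a GA design or that the code is capacity-approaching. Along $\epsilon$-regular lengths, a procedure that depends on $\epsilon$ and runs in time $MN^{1+o(1)}$ recognizes the code from any $M\ge N^\epsilon M^*$ codewords.
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:reach}. Let $a$ have length at most $\eta$, exactly $k-1$ zeros, and reach $D_a\in[\Delta-\epsilon n/5,\Delta]$. By~\eqref{eq:Mstar},
\[
\Gamma_{a,e}=(M/M^*)\,2^{e-\Delta-k+1}\ge2^{\epsilon n+e-\Delta-k}.
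\]
Regularity gives $0.4\epsilon n\le\Delta\le(1-\epsilon)n$. So $e=\lfloor D_a-C\eta\rfloor$ is in the allowed range and is observable. Also $\lambda_a\le w\lambda/2\le(1-\epsilon/2)y$. Both parts of Theorem~\ref{thm:reach} apply, and
\begin{equation}\label{eq:tight}
\hat e(a)=D_a+O(\eta).
\end{equation}

For $z\le k-2$ we have $D_{0^z}\le0$, so $\hat e(0^z)\le C\eta$. On the other hand, $D_{0^{k-1}}=\Delta$. Thus $k-1$ is the least $z$ with $\hat e(0^z)\ge\sqrt n$, and the procedure learns $w$.

Let $l_0\ge0$ be the least integer with $w2^{-l_0}\le\epsilon n/5$. For $l_0\le l\le s$, the string $a_l=0^l10^{k-1-l}$ has reach $\Delta-wf_l$ by~\eqref{eq:insert}. By~\eqref{eq:tight},
\[
\hat f_l=\bigl(\hat e(0^{k-1})-\hat e(a_l)\bigr)/w=f_l+O(\eta/n).
\]
Compute $\hat\cD$ by Proposition~\ref{prop:fit}, set $\hat y=w\hat\lambda-\hat e(0^{k-1})$, and output~\eqref{eq:output}. The error $\hat y-y=w(\hat\lambda-\lambda)+O(\eta)$ is $O(\eta)$ for a GA design. It is $o(n)$ for every design, which is enough when $y\ge(1-\beta)n$ with $\beta<1/2$. In both cases Lemma~\ref{lem:stable} applies.
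\end{proof}

\begin{corollary}\label{cor:one}
Along $\epsilon$-regular lengths, one intercepted codeword suffices for recognition in each of these cases:
\begin{enumerate}
\item[(a)] the code is a fixed-rate GA code and $\omega>\chi^{3/2}$;
\item[(b)] $T=N^\beta$ with $0<\beta<1/2$, and $\omega>\chi^{(2-\beta)/(2-2\beta)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\log M^*=(\kappa-1)w\lambda-\log T\le2y\max\{\kappa-1,0\}-\log T$. In both cases this is $-\Omega(n)$. Apply Theorem~\ref{thm:sharp}, decreasing $\epsilon$ if necessary.
\end{proof}

Case~(b) includes the exact design of a Gaussian channel $V$ and a slightly noisier Gaussian channel $W$. The rate then tends to $I(V)>I(W)$. The received word cannot be decoded reliably, yet it reveals the design channel and almost the whole frozen set.

\subsection{A Bound on the Dual Weight Enumerator}

For the lower bounds we must show that the exponentially many heavy checks carry negligible information in total.

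\begin{theorem}\label{thm:enum}
For every nondegenerate design and every $B$ there is $\zeta\in(0,1)$ such that, for large $n$, every code of the form~\eqref{eq:level} satisfies
\[
\sum_{x\in\cC^\perp}\zeta^{|x|}\le2 .
\]
\end{theorem}

We prepare two lemmas. Let $\sA$ be a linear code of length $L$. For a set $S$ of coordinates, let $d_\sA(S)=|S|-\dim(\sA|_S)$ be the dimension of the space of dual words supported in $S$. Let $\nu_\sA(p)=\E\,d_\sA(S)$, where $S$ is $p$-random, meaning that it contains each coordinate independently with probability $p$. Let $h_{\sA,v}(p)$ be the probability that some dual word supported in $S\cup\{v\}$ is nonzero at $v$. Equivalently, no codeword equals $1$ at $v$ and vanishes on $S\setminus\{v\}$.

The functions $h_{\sA,v}$ are nondecreasing, and $\nu_\sA'=\sum_vh_{\sA,v}$. So $\nu_\sA$ is convex, with $\nu_\sA(0)=0$. If $\sA$ has a transitive permutation group, we drop the index $v$. This applies to every code with information set $\{j:t_j\ge T\}$, since by Lemma~\ref{lem:basic} such a code is invariant under translations of $\F^n$.

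\begin{lemma}\label{lem:erasure}
\begin{enumerate}
\item[(a)] Suppose that a sequence of transitive codes of growing length has $\nu_\sA(p)\le L^{1-c}$ for fixed $p,c>0$. For every $c'>0$ there is $p'\in(0,1)$ such that eventually $\nu_\sA(p')\le L^{-c'}$.
\item[(b)] \emph{(Samorodnitsky~\cite{Sam})} $\sum_{x\in\sA^\perp}(2^p-1)^{|x|}\le2^{\nu_\sA(p)}$.
\item[(c)] \emph{(Kudekar \emph{et al.}~\cite{Kudekar})} For every $\rho>0$ there is $c>0$ such that every sufficiently long Reed--Muller code $\sR$ of rate at least $\rho$ has $h_\sR(\rho/4)\le L^{-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity gives $h_\sA(p/2)\le2\nu_\sA(p)/(pL)$. Intersecting $r$ independent random sets gives $h_\sA((p/2)^r)\le h_\sA(p/2)^r$. Take $r$ large and use $\nu_\sA\le Lh_\sA$.

(b) With $\zeta=2^p-1$, the left side is $\E2^{d_\sA(S)}$ for a $\zeta$-random $S$. Adding a coordinate to $S$ increases $d_\sA$ by $0$ or $1$. For $\delta\in[0,1]$ we have $1-\zeta+\zeta2^\delta\le2^{p\delta}$, by log-convexity and equality at the endpoints. Apply this one coordinate at a time.

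(c) The area theorem gives $\int_0^1h_\sR\le1-\rho$, so $h_\sR(\rho/2)\le1-\rho/2$. For doubly transitive codes, $h_\sR'\ge c_0(\ln L)h_\sR(1-h_\sR)$ with an absolute constant $c_0>0$~\cite{Kudekar}. Integrate over $[\rho/4,\rho/2]$.
\end{proof}

The second lemma replaces one block at a time by an all-or-nothing erasure. The argument is modeled on the tensorization of erasure-channel comparisons~\cite{PW}.

\begin{lemma}\label{lem:tensor}
Let $\sQ\subseteq\sP$ be codes of length $L$, let $\sR$ have length $J$, and put $\sA=\sQ\otimes\F^J+\sP\otimes\sR$. Let $0<\delta\le1$. Suppose that either $\nu_\sQ(p)\le\delta$, or $2p\le\delta$ and $\nu_\sP(2p/\delta)\le1$. Then
\[
\nu_\sA(p)-\nu_{\sP\otimes\F^J}(p)\le L\,\nu_\sR(\delta).
\]
\end{lemma}

\begin{proof}
View words as arrays with $J$ columns, and put $H=\sQ^\perp/\sP^\perp$. An array lies in $\sA^\perp$ exactly when its columns lie in $\sQ^\perp$ and their images in $H$ form a word of $H\otimes\sR^\perp$. Let $S_i$ be the part of $S$ in column $i$. Let $X_i\subseteq H$ be the image of the words of $\sQ^\perp$ supported in $S_i$. The subspaces $X_i$ are independent, and
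\begin{equation}\label{eq:inter}
d_\sA(S)-d_{\sP\otimes\F^J}(S)=\dim\bigl((H\otimes\sR^\perp)\cap(X_1\oplus\cdots\oplus X_J)\bigr).
\end{equation}

We claim that $\E\dim(X_i\cap U)\le\delta\dim U$ for every nonzero subspace $U\subseteq H$. Under the first hypothesis, this holds because $\Pr\{X_i\ne0\}\le\nu_\sQ(p)$. Under the second, let $\sP'$ be the code whose dual is the preimage of $U$ in $\sQ^\perp$. Then $\dim(X_i\cap U)\le d_{\sP'}(S_i)\le d_\sP(S_i)+\dim U$. By convexity,
\[
\nu_{\sP'}(p)\le\tfrac\delta2\,\nu_{\sP'}(2p/\delta)\le\tfrac\delta2(1+\dim U)\le\delta\dim U .
\]

Fix all subspaces except $X_i$. Let $U$ consist of the $i$th components of those words of $H\otimes\sR^\perp$ whose other components lie in their prescribed subspaces. The right side of~\eqref{eq:inter} equals a constant plus $\dim(X_i\cap U)$. By the claim, its mean does not decrease if $X_i$ is replaced by an independent subspace that is $H$ with probability $\delta$ and $0$ otherwise. After all $J$ replacements the mean is $\nu_\sR(\delta)\dim H$.
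\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enum}]
Below, $c$ denotes positive constants that depend only on the design and on $B$.

\emph{Step 1: reduction to an erasure design.}
Consider the exact design of the erasure channel with erasure probability $e^{-t_\emptyset/6}$. Denote its values of $t_a$ by $\tau_a$, so that
\[
\tau_{a0}=\tau_a-\ln(2-e^{-\tau_a})\le\tau_a^2 .
\]
We show by induction that $t_a\ge6\tau_a$. Appending a one doubles both sides. If $\tau_a\le1/6$, then~\eqref{eq:chit} gives $t_{a0}\ge\frac12(1-e^{-6\tau_a})^2\ge6\tau_a^2$. If $\tau_a\ge1/6$, then $t_{a0}\ge6\tau_a-\ln2\ge6\tau_{a0}$, because $6\ln(2-e^{-1/6})>\ln2$.

Hence $\cC$ contains the transitive code $\cC_*$ with information set $\{j:\tau_j\ge2^{n/2+B\sqrt n}\}$. By Lemma~\ref{lem:erasure}(a) and~(b), it suffices to find a constant $p>0$ with
\begin{equation}\label{eq:goal}
\nu_{\cC_*}(p)\le N^{1-c}.
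\end{equation}

\emph{Step 2: inner codes.}
Let $\sP_m$ be the code of length $2^m$ with information set $\{a:\tau_a\ge2^{m/3}\}$. Let $p_a=1-e^{-\tau_a}$ be the capacity of the erasure channel at $a$. Send a uniform word of length $2^m$ through the root channel. Then $\nu_{\sP_m}(p_\emptyset)$ is the mutual information between the output and the source bits at the frozen positions of $\sP_m$. The chain rule gives
\[
\nu_{\sP_m}(p_\emptyset)\le2^m\,\E\bigl[p_a\mathbf 1\{\tau_a<2^{m/3}\}\bigr],
\]
with $a$ uniform. Write $a=a'b$, where $a'$ has length $m'=\lfloor m/10\rfloor$, and put $\delta=0.9^{m'}$. By Cauchy--Schwarz, each polarization step multiplies the mean of $\sqrt{p_a(1-p_a)}$ by at most $\sqrt3/2$. Hence $\Pr\{\delta\le p_{a'}\le1-\delta\}\le2^{-cm}$. The event $p_{a'}<\delta$ contributes at most $\delta$, since $p_a$ is a martingale. On the event $p_{a'}>1-\delta$ we have $\tau_{a'}\ge cm$. Then~\eqref{eq:growth} and Hoeffding's inequality for $|b|$ give $\tau_a\ge2^{m/3}$, except with probability $2^{-cm}$.

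Thus $\nu_{\sP_m}(p_\emptyset)\le2^{(1-c)m}$ for large $m$. By Lemma~\ref{lem:erasure}(a), there is $p_1>0$ such that, for large $m$,
\begin{equation}\label{eq:inner}
\nu_{\sP_m}(p_1)\le2^{-(4B+7)m}.
\end{equation}

\emph{Step 3: outer codes.}
For $\sqrt n\le m\le n/10$, let $\sR_m=\RM(r_m,n-m)$, where $r_m=\lfloor n/2-B\sqrt n\rfloor-m$. If $\tau_a\ge2^{m/3}$, then $\tau_{ab}\ge2^{|b|}(\tau_a-n\ln2)\ge2^{|b|}$. Hence
\begin{equation}\label{eq:contain}
\sP_m\otimes\sR_m\subseteq\cC_* .
\end{equation}
For $m_0=\lceil\sqrt n\rceil$, the rate of $\sR_{m_0}$ is at least a constant $\rho>0$, by the central limit theorem. So $h_{\sR_{m_0}}(\rho/4)\le N^{-c}$. For larger $m$ the rate may vanish, and we prove instead that
\begin{equation}\label{eq:outer}
h_{\sR_m}(\delta_m)\le N^{-c},\qquad\delta_m=2^{-(2B+3)m}.
\end{equation}

Put $r=r_m-\lceil\log n\rceil\ge0.3n$, and project $\F^{n-m}$ onto its first $2r$ coordinates. Each fiber has at most $2^{(2B+2)m}$ points. So the expected number of points of a $\delta_m$-random set $S$ in a fiber is at most $1/8$. Fix a point $v$. The code $\RM(r,2r)$ has rate at least $1/2$. By Lemma~\ref{lem:erasure}(c), except with probability $N^{-c}$, some polynomial of degree at most $r$ is $1$ on the fiber of $v$ and $0$ on every other fiber that meets $S$.

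Except with probability $8^{-n}$, the fiber of $v$ contains fewer than $n$ points of $S$. A Reed--Muller code of order $\lceil\log n\rceil$ has dual distance greater than $n$. So some polynomial of at most that degree is $1$ at $v$ and $0$ at the other points of $S$ in this fiber. The product of the two polynomials lies in $\sR_m$, equals $1$ at $v$, and vanishes on $S\setminus\{v\}$. This proves~\eqref{eq:outer}.

\emph{Step 4: telescoping over scales.}
Let $p=p_1\rho/8$. Let $m_i=2^im_0$ for $0\le i\le i_*$, where $n/20<m_{i_*}\le n/10$. Put
\[
\sE_{-1}=0,\qquad\sE_i=\sP_{m_i}\otimes\F^{2^{n-m_i}},\qquad\cC_i=\cC_*+\sE_{-1}+\dots+\sE_i .
\]
By~\eqref{eq:contain}, $\cC_{i-1}$ contains $\sA_i=\sE_{i-1}+\sP_{m_i}\otimes\sR_{m_i}$. Adding $\sE_i$ raises the rank of a larger code on $S$ by no more than it raises that of a subcode. Therefore
\[
\nu_{\cC_{i-1}}(p)-\nu_{\cC_i}(p)\le\nu_{\sA_i}(p)-\nu_{\sA_i+\sE_i}(p).
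\]
We bound the right side by Lemma~\ref{lem:tensor}, with $\sR=\sR_{m_i}$. For $i=0$, take $\sQ=0$, $\sP=\sP_{m_0}$, and $\delta=\rho/4$. The second hypothesis holds by~\eqref{eq:inner}. For $i\ge1$, take $\sQ=\sP_{m_{i-1}}\otimes\F^{2^{m_{i-1}}}$, $\sP=\sQ+\sP_{m_i}$, and $\delta=\delta_{m_i}$. The first hypothesis holds, because~\eqref{eq:inner} gives $\nu_\sQ(p)\le2^{-(4B+6)m_{i-1}}=\delta_{m_i}$.

In both cases the bound is at most $Nh_\sR(\delta)\le N^{1-c}$, by Step~3. Also $\nu_{\cC_{i_*}}(p)\le\nu_{\sE_{i_*}}(p)\le N^{1-c}$, by~\eqref{eq:inner}. Summing these $O(\log n)$ bounds proves~\eqref{eq:goal}.
\end{proof}

\subsection{Lower Bounds on the Number of Codewords}

Let $P_\cC$ be the law of one received word, and let $P_0$ be its law for uncoded uniform bits. Under $P_0$ the soft bits are independent, with mean zero and variance $\omega$. Averaging $\prod_v(1+(-1)^{c(v)}\theta_v)$ over the code gives the standard orthogonal expansion
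\begin{equation}\label{eq:fourier}
\frac{dP_\cC}{dP_0}=\sum_{x\in\cC^\perp}\ \prod_{v:\,x(v)=1}\theta_v,
\qquad
\E_{P_0}\Bigl(\frac{dP_\cC}{dP_0}\Bigr)^2=\sum_{x\in\cC^\perp}\omega^{|x|}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\cC$ be any code of the form~\eqref{eq:level}, and let $\omega\le\zeta^3$, with $\zeta$ from Theorem~\ref{thm:enum}. Fix $\epsilon>0$. Along $\epsilon$-regular lengths, if $M\le N^{-\epsilon}M^*$, then
\[
\bigl\|P_\cC^{\otimes M}-P_0^{\otimes M}\bigr\|_{\rm TV}\to0 .
\]
The same conclusion holds for every linear code containing $\cC$.
\end{theorem}

\begin{proof}
Let a string $j$ have $z\le k$ zeros, and let $a_r$ be the prefix preceding its $r$th zero. By~\eqref{eq:mult} and~\eqref{eq:plus},
\begin{equation}\label{eq:product}
\log t_j=|j|-\sum_{r=1}^z\lambda_{a_r}+O(k),\qquad\lambda_{a_r}\le2^{r-1}\lambda .
\end{equation}
A frozen position with at most $k$ zeros must therefore satisfy
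\begin{equation}\label{eq:frozen}
\sum_r\lambda_{a_r}\ge y-O(k).
\end{equation}
By regularity, the terms with $r<k$ sum to at most $w\lambda/2\le(1-\epsilon/2)y$. So every position with fewer than $k$ zeros is in $\cI$, and $\cC^\perp\subseteq\RM(n-k,n)$. The nonzero words of this Reed--Muller code are either indicators of $k$-dimensional affine subspaces, of weight $w$, or have weight at least $3w/2$~\cite{KT}. By~\eqref{eq:product} and regularity, $0^k1^{n-k}$ is frozen, so weight $w$ does occur in $\cC^\perp$.

We count the dual words of weight $w$, following~\cite{Bardet}. Put the direction space of such an affine subspace in reduced echelon form, using last nonzero coordinates as pivots. Let $j$ have its zeros at the $k$ pivots. The monomial of $j$ sums to $1$ over the subspace, so $j$ is frozen. The $r$th basis vector has $|a_r|$ free entries. Hence exactly $2^{n-k+\sum_r|a_r|}$ affine subspaces lead to a given $j$.

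For a frozen $j$ with $k$ zeros, \eqref{eq:frozen} gives $\lambda_{a_k}\ge\epsilon y/2-O(k)$, so $t_{a_k}\le1$. By~\eqref{eq:minus}, $t_{a_r}\le k+1$ for every $r$. Now~\eqref{eq:chit}, and~\eqref{eq:product} applied to $a_r$, give
\[
\lambda_{a_r}\le-\log t_{a_r}+O(k)\le2^{r-1}\lambda-|a_r|+O(k).
\]
Summing over $r$ and using~\eqref{eq:frozen}, we get $\sum_r|a_r|\le\Delta+O(k^2)$. There are at most $n^k$ choices of $j$, and $k=O(\log n)$. So $\cC^\perp$ has at most $2^{n+\Delta}N^{o(1)}$ words of weight $w$.

By Theorem~\ref{thm:enum}, the heavier words contribute at most $2(\omega/\zeta)^{3w/2}\le2\omega^w$ to the sum in~\eqref{eq:fourier}. Altogether,
\[
\sum_{x\in\cC^\perp}\omega^{|x|}\le1+2^{n+\Delta}\omega^wN^{o(1)}=1+N^{o(1)}/M^* .
\]
The likelihood ratio of $M$ words thus has mean $1$ and second moment at most $\exp(N^{o(1)}M/M^*)\to1$. This proves the claim for $\cC$. A larger code has a smaller dual, so the same bound applies to it.
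\end{proof}

\begin{corollary}\label{cor:threshold}
Fix a nondegenerate GA design and rates $0<R<R'<R_\cD$. There is $\omega_0>0$ such that the following holds for every fixed channel with $0<\omega\le\omega_0$ and every $\epsilon>0$. Let $M^*$ and regularity refer to the code of rate $R$. Along $\epsilon$-regular lengths:
\begin{enumerate}
\item[(a)] if $M\ge N^\epsilon M^*$, one procedure recognizes both fixed-rate codes without knowing the design;
\item[(b)] if $M\le N^{-\epsilon}M^*$, no procedure recognizes both, even with knowledge of the design and unlimited computation.
\end{enumerate}
\end{corollary}

\begin{proof}
The two values of $y$ differ by $O(\sqrt n)$. So the codes have the same $w$, their values of $M^*$ differ by a factor $N^{o(1)}$, and the lengths are $\epsilon/2$-regular for both. Part~(a) follows from Theorem~\ref{thm:sharp}. For~(b), Theorem~\ref{thm:lower} shows that the two laws of the data have vanishing total variation distance, while the information sets differ in $\Theta(N)$ positions.
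\end{proof}

Finally, we show that the tolerance in the recognition criterion is needed.

\begin{proposition}\label{prop:errors}
Fix a nondegenerate design and rates $0<R<R'<R_\cD$. Order the positions by decreasing $t_j$, breaking ties in favor of larger $|j|$, and let $\cC^{(K)}$ use the first $K$. Let $\omega<\zeta$, where $\zeta$ belongs to the code of rate $R$, and let $\ln M\le N^{o(1)}$. Then there are $RN\le K<K'\le R'N$ with $K'-K\ge N^{1-o(1)}$ and
\[
\bigl\|P_{\cC^{(K)}}^{\otimes M}-P_{\cC^{(K')}}^{\otimes M}\bigr\|_{\rm TV}\to0 .
\]
For one of these two codes, any procedure mislabels $N^{1-o(1)}$ positions with probability at least $1/2-o(1)$.
\end{proposition}

\begin{proof}
Choose an integer $z_*=o(n)$ with $2^{z_*}/\ln(2M)\to\infty$. Only $N^{o(1)}$ positions have fewer than $z_*$ zeros. So some interval of ranks $(K,K']$ in the given range has length $N^{1-o(1)}$ and contains none of them.

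Let $x$ be orthogonal to $\cC^{(K)}$ but not to $\cC^{(K')}$. Let $j$ be the first position whose monomial is not orthogonal to $x$. Its rank is in $(K,K']$, so it has $z\ge z_*$ zeros. This monomial has $2^z$ translates, with disjoint supports. Each translate differs from it by a sum of proper divisors, which come earlier in the order. So $x$ meets every one of these supports, and $|x|\ge2^{z_*}$.

By~\eqref{eq:fourier}, Cauchy--Schwarz, and Theorem~\ref{thm:enum}, the total variation distance for one word is at most $(\omega/\zeta)^{2^{z_*-1}}$. For $M$ words it is at most $M$ times this, which tends to zero. The last assertion follows from the triangle inequality for symmetric differences.
\end{proof}

\section{Conclusion}

The parity checks of logarithmic weight in a reliability-designed polar code determine its design and almost all of its frozen set. They can be read in polynomial time at every fixed SNR, so almost-exact recognition does not require decodability. For GA codes and capacity-approaching codes, at regular lengths and low SNR, the transition from undetectable to recognizable occurs at $N^{o(1)}(\chi/\omega)^w/T$ codewords.

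Several questions remain open. The lower bound is proved only below an unoptimized constant SNR. At irregular lengths we do not determine the exact exponent. For fixed-rate codes from a general exact design, the bounds of Theorems~\ref{thm:poly} and~\ref{thm:lower} are both polynomial but do not match. The estimates converge slowly, and we make no claim about short codes. Tabulated reliability sequences, such as the one used in 5G, lie outside the model.

\end{document}
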